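\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{{\sf E}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Adaptive Epidemic Defense in Undirected Networks:\\ A Cube Law for the Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Lu, Xu and Zhan showed that a Susceptible-Infectious-Susceptible (SIS) epidemic dies out if every node raises its cure rate at a speed proportional to its own infection probability. This strategy refers to no cost function and uses no knowledge of the network. We ask whether it nevertheless optimizes something. On static, connected, undirected networks, it nearly minimizes the sum of the \emph{cubes} of the cure rates. Let the rates start at zero and let the initial infection tend to zero. Then every node ends with at most twice the rate it has in the allocation of least $\ell^3$ norm that meets the epidemic threshold. No common continuous increasing function of accumulated infection, vanishing at zero, has a better worst-case $\ell^3$ ratio. In the $\ell^r$ norm, the worst-case ratio over weighted $n$-node networks is $\Theta(n^{|r-3|/(4r)})$, which is bounded only for $r=3$. We also identify the exponent and the exact ratio for every member of a two-parameter family of strategies. Up to an additive term, the cube law holds for the exact stochastic process, in which a node sees only whether it is infected. For that process and fixed $p>1$ and $\epsilon>0$, we give a strategy without communication whose $\ell^p$ cost is at most $1+\epsilon$ times the threshold optimum, plus a small additive term, and which ends the epidemic in polynomial time with high probability. It requires that the nodes know $n$ and share a clock.
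\end{abstract}

\section{Introduction}

There are two established ways to choose cure rates against a virus that spreads in a network. A defender who knows the network can compute the cheapest rates that meet the epidemic threshold. A defender who does not can let the outbreak set the rates. Xu, Lu, Xu and Zhan \cite{Xu} proposed a particularly simple strategy of the second kind, in which node $v$ adjusts its cure rate $\beta_v$ to its infection probability $i_v$ by
\begin{equation}\label{eq:xu}
\frac{d\beta_v(t)}{dt}=\rho\, i_v(t),\qquad \beta_v(0)=0.
\end{equation}
They proved that the virus dies out on every network.

The rates in (\ref{eq:xu}) never decrease, so the outbreak leaves behind a permanent allocation $\beta(\infty)$. The simulations in \cite{Xu} suggest that the strategy is economical, but the analysis there does not consider cost. This leads to our question: \emph{for which cost, if any, is $\beta(\infty)$ nearly as cheap as the allocation of a defender who knows everything?} The natural guess is the total rate $\sum_v\beta_v$. It is wrong by a polynomial factor, and the answer is $\sum_v\beta_v^3$.

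\subsection{Our Contributions}

We consider static, connected, undirected networks with edge weights, and the family of strategies $d(\beta_v^m)/dt=\rho\, i_v^q$ with $m>0$ and $q\ge1$. Strategy (\ref{eq:xu}) is the case $m=q=1$. The $\ell^r$ \emph{price} of a strategy is the ratio of $\|\beta(\infty)\|_r$ to the least $\ell^r$ norm that meets the threshold, when the rates start at zero and the initial infection tends to zero.

In the scenario where nodes observe their infection probabilities, each strategy has a hidden exponent $p=1+2m/q$. Its worst-case $\ell^p$ price is exactly $1+1/m$, and the upper bound holds at every single node. Its price in every other $\ell^r$ norm grows polynomially with $n$, and for $q=1$ we find the exact order (Theorems \ref{thm:upper} and \ref{thm:price}). With fast adaptation and a sufficiently small initial infection, (\ref{eq:xu}) ends arbitrarily close to twice the $\ell^3$-optimal allocation (Theorem \ref{thm:limit}). Among strategies that apply a common increasing function to the accumulated infection, the best worst-case $\ell^r$ price is $(r+1)/(r-1)$ for $1<r<\infty$ and $\Theta(\log n)$ for $r=1$ (Theorem \ref{thm:best}). In particular, (\ref{eq:xu}) is a best strategy of this class for the cubic cost.

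In the scenario where nodes observe only their own states in the stochastic SIS process, (\ref{eq:xu}) has expected $\ell^3$ cost at most $3/2$ times the threshold optimum plus $\sqrt{3\rho}\,n^{1/3}$. It again overspends polynomially in every other $\ell^r$ norm (Theorems \ref{thm:stoch} and \ref{thm:stochstar}). If the nodes know $n$ and share a clock, a slower strategy achieves the factor $1+\epsilon$ for any fixed $p>1$, with high probability and up to a small additive term (Theorem \ref{thm:scheme}).

Our benchmark is always the static optimum under the spectral threshold. We do not claim that it is a lower bound for all policies in the stochastic process.

\subsection{Related Work}

Besides \cite{Xu}, the closest studies are those of Sun et al.\ \cite{Sun} and Walsh et al.\ \cite{Walsh}. Sun et al.\ stabilize uncertain linear systems with local gains that correspond to $m=1$ and $q\ge1$. They prove that the gains converge, and remark that a formula for the limits is generally out of reach. Walsh et al.\ use gains driven by powers of the local infection level in the network SIS model. They prove elimination of the disease, convergence of the gains and auxiliary bounds on the limits, and they also treat partial control. Both studies allow directed networks. We know of no earlier bound on the ratio between such limiting gains and an optimal allocation.

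For a known network, optimal allocation was studied by Wan et al.\ \cite{Wan} and Preciado et al.\ \cite{Preciado}, and degree-proportional curing by Borgs et al.\ \cite{Borgs}. The distributed algorithms of \cite{Enyioha,Mai} compute optimal rates from known local parameters by exchanging messages. For the stochastic process, Drakopoulos et al.\ \cite{Drak} study a central controller that sees the graph and the state, and Sridhar and Ghosh \cite{Sridhar} identify high-degree nodes of an unknown graph from an observed epidemic.

Several of our tools are classical. The price is a competitive ratio in the sense of \cite{Sleator}. Lemma \ref{lem:opt} expresses the usual eigenvalue-sensitivity condition for optimality (cf.\ \cite{Wan}) as a nonlinear eigenvector equation of the kind in \cite{Boyd}. Lemma \ref{lem:compare} uses the Collatz--Wielandt argument. Integrating an epidemic equation to obtain a final-size relation goes back to \cite{KM}, and Theorem \ref{thm:stochstar} adapts the idea that stars sustain an infection \cite{Berger,Ganesh}.

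\smallskip
\noindent{\bf Outline}: Section \ref{sec:main} contains the model, the theorems and their proofs. Section \ref{sec:case} works out two examples, and Section \ref{sec:conclusion} lists open problems.

\section{The Cost of Adaptive Defense: Model and Analysis}\label{sec:main}

\subsection{The model}

\noindent{\bf Primary parameters}.
A \emph{network} on $n\ge2$ nodes is a symmetric matrix $\Gamma=[\gamma_{uv}]$ of edge infection capabilities $\gamma_{uv}\in[0,1]$. Its diagonal is zero and its graph is connected. A graph with adjacency matrix $A$ and a common capability $\gamma$ corresponds to $\Gamma=\gamma A$. The cure capabilities $\beta_v\ge0$ are rates and are not capped. Powers of vectors and inequalities between vectors are entrywise.

\smallskip
\noindent{\bf The master equation}.
Following \cite{Xu}, the infection probabilities $i(t)\in[0,1]^n$ obey
\begin{equation}\label{eq:master}
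\frac{di_v}{dt}=\delta_v(1-i_v)-\beta_vi_v,\qquad \delta_v=1-\prod_u(1-\gamma_{uv}i_u).
\end{equation}
Let $D$ be the largest row sum of $\Gamma$. With $a=(\Gamma i)_v\le D\|i\|_\infty$ we have $a-a^2\le1-e^{-a}\le\delta_v\le a$. Hence
\begin{equation}\label{eq:sandwich}
\big[1-(1+D)\|i\|_\infty\big](\Gamma i)_v\ \le\ \frac{di_v}{dt}+\beta_vi_v\ \le\ (\Gamma i)_v .
\end{equation}
The same inequalities, and all our proofs, apply to the model of \cite{VM}, in which $\delta_v=(\Gamma i)_v$.

\smallskip
\noindent{\bf The strategies}.
For $m>0$, $q\ge1$ and $\rho>0$, the \emph{$(m,q)$-strategy} is
\begin{equation}\label{eq:law}
\beta_v(t)^m=\beta_v(0)^m+\rho\int_0^ti_v(\tau)^q\,d\tau .
\end{equation}
Solutions exist for all $t\ge0$ by Peano's theorem, because the cube $[0,1]^n$ is invariant. We do not need uniqueness.

\smallskip
\noindent{\bf The benchmark}.
An allocation $\beta\ge0$ is \emph{admissible} if $\diag(\beta)-\Gamma$ is positive semidefinite. This is the epidemic threshold condition for unequal cure rates. By (\ref{eq:sandwich}), adding any positive constant to an admissible allocation makes the virus die out exponentially. Lemma \ref{lem:adm} below shows that admissibility is necessary. For $1\le r\le\infty$, let $\OPT_r$ be the least $\ell^r$ norm of an admissible allocation. The price of a strategy is
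\[
R_r(\Gamma)=\lim_{\iota\downarrow0}\ \sup\frac{\|\beta(\infty)\|_r}{\OPT_r},
\]
where the supremum is over all solutions with $\beta(0)=0$ and $0<\|i(0)\|_\infty\le\iota$.

\smallskip
\noindent{\bf Other notations}.
The table collects the symbols that recur.
\begin{center}
\begin{tabular}{|r|l|}
\hline
$d,\ D$ & the smallest and the largest row sum of $\Gamma$\\
$p=1+2m/q$ & the hidden exponent of the $(m,q)$-strategy\\
$s=(p-1)/2$ & equal to $m/q$ for that strategy\\
$c=1+1/m$ & the overshoot factor of that strategy\\
$b,\ b_{\min}$ & the $\ell^p$-optimal allocation and its smallest entry\\
$R_r(n)$ & the supremum of $R_r(\Gamma)$ over $n$-node networks\\
\hline
\end{tabular}
\end{center}

\subsection{The optimal allocations}

\begin{lemma}[equation of the optimum]\label{lem:opt}
Let $1\le p<\infty$ and $s=(p-1)/2$. There is a unique admissible allocation $b$ with $\|b\|_p=\OPT_p$. It lies in $[d,D]^n$ and is the only positive solution of
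\begin{equation}\label{eq:b}
b^{s+1}=\Gamma b^s .
\end{equation}
\end{lemma}

\begin{proof}
The map $\beta\mapsto(\Gamma\beta^s)^{1/(s+1)}$ sends $[d,D]^n$ continuously into itself, so (\ref{eq:b}) has a solution there by Brouwer's theorem. Let $b$ be any positive solution and put $x=b^s$, so that $(\Gamma x)_v=b_vx_v$. For $\xi\in\mathbb R^n$, summing $2\xi_u\xi_v\le\xi_u^2x_v/x_u+\xi_v^2x_u/x_v$ with weights $\gamma_{uv}$ gives
\begin{equation}\label{eq:psd}
\xi^\top\Gamma\xi\le\sum_vb_v\xi_v^2 .
\end{equation}
Thus $b$ is admissible. If $\beta$ is admissible and $\|\beta\|_p\le\|b\|_p$, then H\"older's inequality gives
\[
x^\top(\diag(\beta)-\Gamma)x=\sum_v\beta_vb_v^{p-1}-\|b\|_p^p\le0 .
\]
The matrix is positive semidefinite, so $x$ is in its kernel. This means $\beta=b$.
\end{proof}

\begin{lemma}[comparison with the optimum]\label{lem:compare}
Let $p>1$, $\theta>0$, $\sigma\ge0$ and $\beta\in[0,\infty)^n$.

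(a) If $(\beta_v-\sigma)\beta_v^s\le\theta(\Gamma\beta^s)_v$ for all $v$, then
\[
\beta\le(\theta+\sigma/b_{\min})\,b,\qquad
\|\beta\|_p\le\theta\,\OPT_p+\sigma n^{1/p},\qquad
\|\beta\|_\infty\le\theta D+\sigma .
\]

(b) If $\beta\ne0$ and $\beta^{s+1}\ge\theta\,\Gamma\beta^s$, then $\beta\ge\theta b$.
\end{lemma}

\begin{proof}
(a) We may assume $\beta\neq0$. Let $\lambda=\max_u\beta_u/b_u$ be attained at $v$. By (\ref{eq:b}), $(\lambda b_v-\sigma)\lambda^sb_v^s\le\theta\lambda^sb_v^{s+1}$, so $\lambda\le\theta+\sigma/b_v$. For the second bound, multiply the hypothesis by $\beta_v^s$, sum over $v$, and use (\ref{eq:psd}) and H\"older's inequality:
\[
\|\beta\|_p^p\le\sum_v(\theta b_v+\sigma)\beta_v^{p-1}\le(\theta\,\OPT_p+\sigma n^{1/p})\|\beta\|_p^{p-1}.
\]
The third bound is the hypothesis at a largest entry of $\beta$.

(b) Every neighbor of a node with positive rate has positive rate, so $\beta$ is positive. If $\lambda=\min_u\beta_u/b_u$ is attained at $v$, then $\lambda^{s+1}b_v^{s+1}\ge\theta\lambda^sb_v^{s+1}$. Hence $\lambda\ge\theta$.
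\end{proof}

\begin{lemma}[a successful defense is admissible]\label{lem:adm}
Suppose $\beta(t)$ is nondecreasing and bounded, $i(0)\ne0$, and $i(t)\to0$. Then $\beta(\infty)$ is admissible.
\end{lemma}

\begin{proof}
Otherwise $M=\theta\Gamma-\diag(\beta(\infty))$ has a positive largest eigenvalue for some $\theta\in(0,1)$. By the Perron--Frobenius theorem it has a corresponding positive eigenvector $w$. For large $t$, (\ref{eq:sandwich}) gives $di/dt\ge Mi$, so $w^\top i$ is eventually nondecreasing. It is also positive, since $di_v/dt\ge-\beta_v(\infty)i_v$. This contradicts $i(t)\to0$.
\end{proof}

\noindent{\bf The star}.
On a star with center $0$, $N$ leaves and common weight $\gamma$, the solution of (\ref{eq:b}) at the center and at a leaf $\ell$ is
\begin{equation}\label{eq:star}
b_0=\gamma N^{(1+1/p)/2},\qquad b_\ell=\gamma N^{(1-1/p)/2}.
\end{equation}
Replacing $p$ by $r$, and passing to the limit for $r=\infty$, we get
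\begin{equation}\label{eq:staropt}
\OPT_r\le2\gamma N^{(1+1/r)/2}.
\end{equation}

\subsection{Cost in the scenario of observed infection probabilities}

\subsubsection{The cost that a strategy nearly minimizes}

\begin{theorem}[upper bound at every node]\label{thm:upper}
Consider the $(m,q)$-strategy on any network, from any initial values. Define $\sigma\ge0$ by
\[
\sigma^{m+1}=\|\beta(0)\|_\infty^{m+1}+\frac{c\rho}{q}\|i(0)\|_\infty^q .
\]
Then the virus dies out, and with $p=1+2m/q$,
\[
\beta(\infty)\le(c+\sigma/b_{\min})\,b,\qquad
\|\beta(\infty)\|_p\le c\,\OPT_p+\sigma n^{1/p}.
\]
Moreover, $\|i(t)\|_\infty\le\mu:=\big[q(cD+\sigma)^{m+1}/(c\rho)\big]^{1/q}$ for all $t$.
\end{theorem}

\begin{proof}
Multiply the right inequality of (\ref{eq:sandwich}) by $c\rho\,i_v^{q-1}$ and integrate over $[0,t]$. By (\ref{eq:law}),
\[
c\rho\int_0^t\beta_vi_v^q\,d\tau=c\int_0^t\beta_v\,d(\beta_v^m)=\beta_v(t)^{m+1}-\beta_v(0)^{m+1}.
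\]
By H\"older's inequality and $s=m/q$,
\[
\rho\int_0^ti_v^{q-1}i_u\,d\tau\le\Big(\rho\int_0^ti_v^q\,d\tau\Big)^{1-1/q}\Big(\rho\int_0^ti_u^q\,d\tau\Big)^{1/q}\le\beta_v(t)^{m-s}\beta_u(t)^s .
\]
Therefore, at every time,
\begin{equation}\label{eq:balance}
\frac{c\rho}{q}\,i_v^q+\beta_v^{m+1}\le c\,\beta_v^{m-s}(\Gamma\beta^s)_v+\sigma^{m+1}.
\end{equation}
If $\beta_v>\sigma$, we use $\sigma^{m+1}\le\sigma\beta_v^m$ and divide by $\beta_v^{m-s}$ to obtain $(\beta_v-\sigma)\beta_v^s\le c(\Gamma\beta^s)_v$. This is trivially true if $\beta_v\le\sigma$. Lemma \ref{lem:compare}(a) now gives the two stated bounds for every $\beta(t)$, as well as $\|\beta(t)\|_\infty\le cD+\sigma$. The right side of (\ref{eq:balance}) is thus at most $(cD+\sigma)^{m+1}$, which yields $i_v\le\mu$. Finally, $i_v^q$ is integrable and $di_v/dt$ is bounded, so $i_v(t)\to0$.
\end{proof}

\begin{theorem}[matching lower bound at every node]\label{thm:limit}
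Suppose in addition that $q=1$, $\beta(0)=0$ and $i(0)\ne0$. Then
\[
\beta(\infty)\ge c\,[1-(1+D)\mu]\,b .
\]
In particular, on a fixed network, $\beta(\infty)\to c\,b$ when $\rho\to\infty$ and $\rho\|i(0)\|_\infty\to0$.
\end{theorem}

\begin{proof}
We may assume that $\theta=1-(1+D)\mu$ is positive. Here $m=s$. Multiply the left inequality of (\ref{eq:sandwich}) by $c\rho$ and integrate over $[0,\infty)$. Since $i(t)\to0$, we obtain
\[
\beta(\infty)^{s+1}\ge c\theta\,\Gamma\beta(\infty)^s+c\rho\,i(0).
\]
Lemma \ref{lem:compare}(b) gives the bound. In the stated limit, both $\sigma$ and $\mu$ tend to zero.
\end{proof}

\noindent{\bf Physical meanings of Theorems \ref{thm:upper} and \ref{thm:limit}}.
Under (\ref{eq:xu}), node $v$ is infected for a total time $\beta_v/\rho$ and is cured $\beta_v^2/(2\rho)$ times. Its neighbors infect it at most $(\Gamma\beta)_v/\rho$ times. Balancing the two counts gives $\beta^2=2\Gamma\beta$, which says that $\beta/2$ solves the optimality equation (\ref{eq:b}) for $p=3$. The factor $2$ appears because the final rate is twice the average rate that was in force while the node was infected.

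The theorems also bound the damage. A constant allocation equal to the largest eigenvalue $\lambda_1$ of $\Gamma$ is admissible, so $\OPT_3\le\lambda_1n^{1/3}$. Under (\ref{eq:xu}), therefore,
\[
\int_0^\infty\sum_vi_v\,dt=\frac{\|\beta(\infty)\|_1}{\rho}\le\frac{n\,(2\lambda_1+\sqrt{2\rho})}{\rho}.
\]
This is linear in $n$ for bounded degrees. The estimate in Proposition 1 of \cite{Xu}, which does not use the topology, has order $n^{5/2}$.

\subsubsection{The price under other costs}

\begin{theorem}[each strategy suits exactly one exponent]\label{thm:price}
Consider the $(m,q)$-strategy. Let $1\le r\le\infty$ and $\chi=|1-p/r|/(p+1)$.

(i) $R_p(n)=c$ for every $n\ge2$.

(ii) On a star with $N$ leaves and any common weight, $R_r(\Gamma)\ge N^{|1/r-1/p|/2}/(2c)$.

(iii) $R_r(n)\le c\,n^\chi$. If $q=1$ and $n\ge4$, then also $R_r(n)\ge\frac c4(n-2)^\chi$.
\end{theorem}

\begin{proof}
(i) The upper bound is Theorem \ref{thm:upper}. For the lower bound, take the complete graph with equal weights, where $b_v=D$, and a solution in which all nodes behave identically. Multiplying the left inequality of (\ref{eq:sandwich}) by $c\rho\,i_v^{q-1}$ and integrating gives $\beta_v(\infty)\ge c[1-(1+D)\mu]D$. Let $i(0)\to0$ and then $D\to0$, so that $\mu\to0$.

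(ii) Write $\beta=\beta(\infty)$ and let $\bar\beta$ be its average over the leaves. By Lemma \ref{lem:adm}, $\beta$ is admissible. Testing with the vectors $(a,1,\dots,1)$ gives $\beta_0a^2-2\gamma Na+N\bar\beta\ge0$ for all real $a$. Hence $\beta_0\bar\beta\ge\gamma^2N=b_0b_\ell$. Theorem \ref{thm:upper} gives $\beta_0\le c'b_0$ and $\bar\beta\le c'b_\ell$, where $c'\to c$ as $i(0)\to0$. Thus $\beta_0\ge b_0/c'$ and $\bar\beta\ge b_\ell/c'$, so $\|\beta\|_r\ge\max\{b_0,N^{1/r}b_\ell\}/c'$. By (\ref{eq:star}) and (\ref{eq:staropt}),
\begin{equation}\label{eq:starratio}
\max\{b_0,N^{1/r}b_\ell\}\ge\tfrac12N^{|1/r-1/p|/2}\,\OPT_r .
\end{equation}

(iii) For the upper bound it suffices, by Theorem \ref{thm:upper}, to prove $\|b\|_r\le n^\chi\OPT_r$. Let $g$ be admissible with $\|g\|_r=\OPT_r$. Its entries are positive because no node is isolated. The matrix $\diag(g)^{-1/2}\,\Gamma\,\diag(g)^{-1/2}$ is symmetric and nonnegative with largest eigenvalue at most $1$, so its operator norm is at most $1$. Applying it to the vector $(g_v^{1/2}b_v^s)_v$ and using (\ref{eq:b}), we obtain
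\[
\sum_vb_v^{p+1}/g_v\le\sum_vg_vb_v^{p-1}.
\]
Put $1/k=(1+1/r)/(p+1)$ and $1/h=(1-1/r)/(p-1)$. Two applications of H\"older's inequality give
\[
\|b\|_k^{p+1}\le\|g\|_r\sum_vb_v^{p+1}/g_v\le\OPT_r^2\,\|b\|_h^{p-1}.
\]
Recall that $\|b\|_{a'}\le\|b\|_a\le n^{1/a-1/a'}\|b\|_{a'}$ for $0<a\le a'\le\infty$. If $r\le p$, then $r\le k\le h$. So $\|b\|_k\le\OPT_r$, and $\|b\|_r\le n^{1/r-1/k}\OPT_r=n^\chi\OPT_r$. If $r\ge p$, then $h\le k\le r$. So $\|b\|_r\le\|b\|_k\le n^{s(1/h-1/k)}\OPT_r=n^\chi\OPT_r$.

For the lower bound, let $q=1$. Scaling all weights of a network towards zero preserves $\|b\|_r/\OPT_r$. So Theorem \ref{thm:limit} gives $R_r(n)\ge c\|b\|_r/\OPT_r$ for every $n$-node network. Start from a star with $N$ leaves and weight $w=N^{-(1+1/r)/2}$. By (\ref{eq:staropt}) it has an admissible allocation of $\ell^r$ norm at most $2$. Note that when two weight matrices are added, the sum of their admissible allocations is admissible.

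If $r\le p$, take $N=n-2$ and join the center to one more node by an edge of weight $1$. Then $\OPT_r\le4$. Applying (\ref{eq:b}) at the end of this edge where $b$ is smaller shows that $b\ge1$ at both ends. Each of the $N$ leaves therefore has $b_\ell\ge w^{1/(s+1)}$, and $\|b\|_r\ge N^{1/r}w^{2/(p+1)}=N^\chi$.

If $r>p$, take $N=n-1$ and join the leaves in a cycle with weights $N^{-1/r}/2$. Then $\OPT_r\le3$, and $b_{\min}\ge d\ge N^{-1/r}$. At the center, $b_0^{s+1}\ge NwN^{-s/r}=N^{(1-p/r)/2}$, that is, $b_0\ge N^\chi$.
\end{proof}

\noindent{\bf Discussion}.
For strategy (\ref{eq:xu}) the worst-case price has order $n^{1/2}$ for the total rate, $n^{1/8}$ for the Euclidean norm, and $n^{1/4}$ for the largest rate. Tuning $\rho$ does not help, since the lower bounds hold for every $\rho$. The laws $d\beta_v/dt=\rho\,i_v^q$, of the form used in \cite{Sun}, all have worst-case price exactly $2$, each in its own norm $\ell^{1+2/q}$.

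\subsubsection{The best strategies based on accumulated infection}

An \emph{exposure strategy} is a rule $\beta_v=F(y_v)$ with $y_v(t)=\int_0^ti_v\,d\tau$. Here $F$ is common to all nodes, continuous, strictly increasing and unbounded, and $F(0)=0$. The $(m,1)$-strategies started at zero are examples.

\begin{theorem}[optimal exposure strategies]\label{thm:best}
For $1<r<\infty$, every exposure strategy satisfies
\[
\sup_nR_r(n)\ge\frac{r+1}{r-1},
\]
with equality for the $((r-1)/2,1)$-strategy. For $r=1$, every exposure strategy has $R_1(n)\ge\frac16\ln(n-1)$, while the $(1/\ln n,1)$-strategy has $R_1(n)\le e(1+\ln n)$.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorem \ref{thm:price}(i) and (iii). For the lower bounds, put $G(y)=\int_0^yF$ and $f(y)=G(y)/y$. The function $f$ increases strictly and continuously from $0$ to $\infty$.

We first establish a comparison principle. Integrating the right inequality of (\ref{eq:sandwich}) gives
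\[
i_v(t)+G(y_v(t))\le(\Gamma y(t))_v+i_v(0).
\]
Suppose $0<\|i(0)\|_\infty\le Df^{-1}(2D)$. Considering a largest entry of $y(t)$, we get $\|y(t)\|_\infty\le f^{-1}(2D)$. Hence $\|i(t)\|_\infty\le2Df^{-1}(2D)$, and $i(t)\to0$ as in Theorem \ref{thm:upper}. Fix $\theta\in(0,1)$ and let $D$ be small enough in terms of $F$ and $\theta$. Then the left inequality of (\ref{eq:sandwich}) shows that $y=y(\infty)$ satisfies $G(y_v)\ge\theta(\Gamma y)_v$ for all $v$. By connectivity, $y$ is positive. We claim that
\begin{equation}\label{eq:sub}
y\ge z\quad\text{for every positive $z$ with $G(z_v)\le\theta(\Gamma z)_v$ for all $v$.}
\end{equation}
Indeed, if $\lambda=\min_uy_u/z_u<1$ is attained at $v$, then $G(y_v)<\lambda G(z_v)\le\lambda\theta(\Gamma z)_v\le\theta(\Gamma y)_v$, a contradiction.

Let $H=\limsup_{\xi\downarrow0}F(\xi)/f(\xi)\in[1,\infty]$. For small $\xi$, take the complete graph with equal weights and $D=f(\xi)/\theta$, and apply (\ref{eq:sub}) with all $z_v=\xi$. Its price is at least $\theta F(\xi)/f(\xi)$. Hence $R_r(n)\ge H$, and we may assume $H<\infty$.

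Now fix $a>H$, and put $N=n-1$ and $\omega=N^{1/(a+1)}$. Near zero we have $\xi G'(\xi)/G(\xi)=F(\xi)/f(\xi)\le a$. So $G(\omega\xi)\le\omega^aG(\xi)$ for all small $\xi$. Choose an arbitrarily small $\xi$ with $F(\xi)\ge Hf(\xi)/2$, and take the star with $N$ leaves and weight $\gamma=2f(\xi)/\omega$. Then
\[
G(\xi)=\tfrac12\gamma\,\omega\xi,\qquad G(\omega\xi)\le\tfrac12\gamma\,\omega^{a+1}\xi=\tfrac12\gamma N\xi .
\]
Thus (\ref{eq:sub}) applies with $\theta=1/2$, $z_0=\omega\xi$ and $z_\ell=\xi$. Every leaf ends with rate at least $F(\xi)\ge H\gamma\omega/4$. Using (\ref{eq:staropt}) and letting $a\downarrow H$, we obtain
\[
R_r(n)\ge\frac H8\,N^{\frac1{H+1}-\frac{r-1}{2r}} .
\]
Let $r>1$. If $H<(r+1)/(r-1)$, the exponent is positive and $R_r(n)$ is unbounded. Otherwise $R_r(n)\ge H$ suffices. For $r=1$, the inequalities $H\ge(H+1)/2$ and $e^x\ge ex$ give $R_1(n)\ge\frac e{16}\ln N\ge\frac16\ln N$.
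\end{proof}

\noindent{\bf Discussion}.
Two effects pull against each other. A steep $F$ overshoots on homogeneous networks. A flat $F$ protects a hub too slowly, so that its many neighbors have to invest. For the cubic cost, the linear $F$ of \cite{Xu} balances the two exactly.

\subsection{Cost in the scenario of observed infection states}

A real node does not know its infection probability. We therefore turn to the stochastic SIS process $X(t)\in\{0,1\}^n$. A susceptible node $v$ becomes infected at rate $(\Gamma X)_v$, and an infected node is cured at rate $\beta_v(t)$. Since $X_v^q=X_v$, the parameter $q$ disappears from (\ref{eq:law}), and the strategy becomes
\begin{equation}\label{eq:slaw}
\beta_v(t)^s=\rho\int_0^tX_v(\tau)\,d\tau,\qquad s>0,\quad p=2s+1,\quad c=1+1/s .
\end{equation}
Strategy (\ref{eq:xu}) corresponds to $s=1$. All rates are bounded on bounded time intervals, which justifies our uses of Dynkin's formula.

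\subsubsection{The cube law for the stochastic process}

\begin{theorem}[stochastic upper bounds]\label{thm:stoch}
Consider (\ref{eq:slaw}) on any network, from any initial state.

(i) Let $\epsilon,\zeta\in(0,1]$ and $\sigma^{s+1}=2c\rho\,\epsilon^{-1}\ln(2n/\zeta)$. With probability at least $1-\zeta$,
\[
\beta(\infty)\le\big[(1+\epsilon)c+\sigma/b_{\min}\big]\,b .
\]

(ii) The virus dies out in finite expected time, and
\[
\big(\E\|\beta(\infty)\|_p^p\big)^{1/p}\le\frac p{p-1}\,\OPT_p+(p\rho/s)^{1/(s+1)}\,n^{1/p}.
\]
\end{theorem}

\begin{proof}
(i) Consider
\[
W_v(t)=(1+\epsilon)^{X_v(t)}\exp\int_0^t\Big[\frac{\epsilon}{1+\epsilon}\beta_vX_v-\epsilon(\Gamma X)_v\Big]d\tau .
\]
An infection of $v$ changes $W_v$ by $\epsilon W_v$, and a cure changes it by $-\epsilon W_v/(1+\epsilon)$. The total drift is $-\epsilon X_v(\Gamma X)_vW_v\le0$. So $W_v$ is a nonnegative supermartingale with $W_v(0)\le2$. By the maximal inequality and a union bound, with probability at least $1-\zeta$ no $W_v$ ever exceeds $2n/\zeta$. On this event, taking logarithms and using (\ref{eq:slaw}) gives
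\begin{equation}\label{eq:sbalance}
\beta_v^{s+1}\le(1+\epsilon)c\,(\Gamma\beta^s)_v+\sigma^{s+1}\qquad\text{for all $v$ and $t$.}
\end{equation}
Lemma \ref{lem:compare}(a) applies as in the proof of Theorem \ref{thm:upper}.

(ii) Put $x=\beta^s$, so that $dx=\rho X\,dt$. Dynkin's formula for the nonnegative quantity $\rho\sum_vx_vX_v$, which starts at zero, gives
\[
0\le\rho\,\E\int_0^t\sum_v\big[\rho X_v+x_v(\Gamma X)_v-x_v\beta_vX_v\big]d\tau
=\E\Big[\rho\sum_vx_v(t)+\frac12x(t)^\top\Gamma x(t)-\frac sp\|\beta(t)\|_p^p\Big].
\]
The equality uses the symmetry of $\Gamma$. Let $Z^p=\E\|\beta(t)\|_p^p$. By (\ref{eq:psd}) and H\"older's inequality,
\[
\frac spZ^p\le\frac12\OPT_p\,Z^{p-1}+\rho\,n^{(s+1)/p}Z^s .
\]
Let $Z_0=(p\rho/s)^{1/(s+1)}n^{1/p}$. If $Z>Z_0$, dividing by $(s/p)Z^{p-1}$ gives $Z\le\frac p{p-1}\OPT_p+Z_0$. The same bound is trivial if $Z\le Z_0$. Now let $t\to\infty$. The extinction time is at most $\sum_v\beta_v(\infty)^s/\rho$, which has finite mean.
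\end{proof}

\begin{theorem}[stochastic lower bound for other exponents]\label{thm:stochstar}
Fix $s$, $\rho$ and $\gamma$. Consider (\ref{eq:slaw}) on the star with $N$ leaves and weight $\gamma$, with the center initially infected. There is a constant $C>0$ such that, for all large $N$ and all $1\le r\le\infty$,
\[
\E\|\beta(\infty)\|_r\ge C\,N^{|1/r-1/p|/2}\,\OPT_r .
\]
\end{theorem}

\begin{proof}
By (\ref{eq:starratio}), it suffices to show that $\E\beta_0(\infty)\ge C'b_0$ and $\E\sum_\ell\beta_\ell(\infty)\ge C'Nb_\ell$ for a constant $C'>0$. Fix $\kappa\in(0,1/6]$ with $2c\kappa^s\le1/2$. Let $T$ be the first time at which the virus dies out, or a leaf's rate reaches $b_\ell$, or the center's rate reaches $\kappa b_0$. While the virus is alive, $\sum_v\beta_v^s$ grows at speed at least $\rho$. Hence $T\le(b_0^s+Nb_\ell^s)/\rho$, which is polynomial in $N$.

Apply (\ref{eq:sbalance}) with $\epsilon=1$ and $\zeta=1/8$, and recall that $\gamma b_0^s=b_\ell^{s+1}$. With probability at least $7/8$, every leaf satisfies
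\[
\beta_\ell(T)^{s+1}\le2c\kappa^sb_\ell^{s+1}+O(\ln N)<b_\ell^{s+1}
\]
for large $N$. So a leaf causes the stop with probability at most $1/8$.

Let $J$ be the number of infected leaves, and put
\[
\eta=\frac{\gamma}{2b_\ell+\gamma}\ge\frac13N^{-s/p},\qquad W=(2-X_0)(1-\eta)^J .
\]
Note that $\kappa b_0\le\gamma N\eta/2$. Before time $T$, cures of leaves contribute at most $b_\ell JW\eta/(1-\eta)=\gamma JW/2$ to the drift of $W$. If $X_0=0$, infection of the center contributes $-\gamma JW/2$, so the drift is nonpositive. If $X_0=1$, the drift is at most
\[
\big[\tfrac12\gamma J+\kappa b_0-\gamma(N-J)\eta\big]W\le\tfrac12\gamma\,(3J-N\eta)\,W .
\]
This is positive only if $J>N\eta/3$. In that case $W\le\exp(-N\eta^2/3)\le\exp(-N^{1/p}/27)$. Since $T$ is polynomially bounded and $W(0)\le1$, we get $\E W(T)\le1+o(1)$. At extinction $W=2$, so extinction causes the stop with probability at most $1/2+o(1)$. Consequently $\beta_0(\infty)\ge\kappa b_0$ with probability at least $1/4$ for large $N$.

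It remains to treat the leaves. Dynkin's formula for $X_0$ gives
\[
\frac1c\,\E\beta_0(\infty)^{s+1}\le\rho+\gamma\,\E\sum_\ell\beta_\ell(\infty)^s .
\]
Let $U=\beta_\ell(\infty)/b_\ell$ for a uniformly random leaf $\ell$. Since $b_0^{s+1}=\gamma Nb_\ell^s$, the last two facts show that $\E U^s$ is bounded away from zero. Theorem \ref{thm:stoch}(ii) and $\OPT_p^p=2Nb_\ell^p$ show that $\E U^p$, and hence $\E U^{2s}$, is bounded above. The Paley--Zygmund inequality for $U^s$ then bounds $\E U$ away from zero.
\end{proof}

\noindent{\bf Discussion}.
For $s=1$, Theorem \ref{thm:stoch}(ii) gives the bound $\frac32\OPT_3+\sqrt{3\rho}\,n^{1/3}$. The factor $3/2$ is consistent with the sharp factor $2$ found earlier, because it comes with an additive term that does not vanish with the initial infection. Observe also that every law $d\beta_v/dt=\rho\,i_v^q$ turns into the cubic strategy when it is fed raw infection states.

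\subsubsection{A nearly optimal strategy for the stochastic process}

The effect of $q$ can be recovered by averaging before taking the power. Divide time into windows of length $L$, and let $z_v(j)$ be the fraction of the $j$-th window during which $v$ is infected. During window $k+1$, where $k\ge0$, node $v$ uses the rate
\begin{equation}\label{eq:window}
\beta_v[k]=\alpha\,S_v(k)^{1/m},\qquad S_v(k)=1+\sum_{j=1}^kz_v(j)^q .
\end{equation}

\begin{theorem}[factor $1+\epsilon$ without communication]\label{thm:scheme}
Let $1<p<\infty$, $s=(p-1)/2$ and $\epsilon,\alpha,\zeta\in(0,1]$. Set
\[
q=\max\Big\{1,\frac4{s\epsilon}\Big\},\quad m=sq,\quad K=\big\lceil n^q(2n/\alpha)^m\big\rceil,\quad
\eta=\frac{\alpha}{2K^{1/q}},\quad L=\frac{6n^2K}{\eta^2\zeta}.
\]
Consider (\ref{eq:window}) on any $n$-node network, from any initial state. With probability at least $1-\zeta$, the virus is extinct at time $KL$ and
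\[
\beta(\infty)\le(1+\epsilon+2\alpha/b_{\min})\,b,\qquad
\|\beta(\infty)\|_p\le(1+\epsilon)\OPT_p+2\alpha n^{1/p}.
\]
For fixed $p$ and $\epsilon$, the time $KL$ is polynomial in $n$, $1/\alpha$ and $1/\zeta$.
\end{theorem}

\begin{proof}
The change of $X_v$ over window $j$ equals $\int(1-X_v)(\Gamma X)_v\,dt-L\beta_v[j-1]z_v(j)+M$, where $M$ is a martingale increment. Therefore
\begin{equation}\label{eq:key}
\beta_v[j-1]\,z_v(j)\le(\Gamma z(j))_v+\eta
\end{equation}
unless $1+|M|>\eta L$. Condition on a past in which $\beta_v[j-1]\le2n$. Then $X_v$ jumps at rate at most $2n$, so $\E M^2\le2nL$. By Chebyshev's inequality, (\ref{eq:key}) fails with probability at most $(2+4nL)/(\eta L)^2\le\zeta/(nK)$. Thus, with probability at least $1-\zeta$, (\ref{eq:key}) holds for all $v$ and $j\le K$ such that $\beta_v[j-1]\le2n$. We work on this event.

We show by induction on $k\le K$ that $\beta[k]$ satisfies the hypothesis of Lemma \ref{lem:compare}(a) with $\theta=1+\epsilon$ and $\sigma=2\alpha$. That hypothesis implies $\|\beta[k]\|_\infty\le2D+2\le2n$. It is trivial for $k=0$. If it holds for all indices below $k$, then (\ref{eq:key}) holds for all $j\le k$. Write $S=S(k)$ and $\beta=\beta[k]$. Multiply (\ref{eq:key}) by $z_v(j)^{q-1}$, sum over $j\le k$, and apply H\"older's inequality:
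\[
\sum_{j=1}^k\beta_v[j-1]\,z_v(j)^q\le S_v^{1-1/q}\Big[(\Gamma S^{1/q})_v+\frac\alpha2\Big].
\]
We have $z_v(j)^q=S_v(j)-S_v(j-1)$ and $S_v(j)\le2S_v(j-1)$. So the left side is at least
\[
2^{-1/m}\alpha\int_1^{S_v}u^{1/m}du=\frac{\beta_vS_v-\alpha}{2^{1/m}(1+1/m)}\ge\frac{(\beta_v-\alpha)S_v}{1+\epsilon},
\]
where we used $2^{1/m}(1+1/m)\le e^{2/m}\le e^{\epsilon/2}\le1+\epsilon$. Since $S_v\ge1$, it follows that
\[
(\beta_v-2\alpha)S_v^{1/q}\le(1+\epsilon)(\Gamma S^{1/q})_v .
\]
As $S^{1/q}=(\beta/\alpha)^s$, the induction is complete.

If the virus were alive at time $KL$, we would have $\sum_vz_v(j)\ge1$, and hence $\sum_vz_v(j)^q\ge n^{1-q}$, for all $j\le K$. Some node would then have $S_v(K)>Kn^{-q}\ge(2n/\alpha)^m$, contradicting $\beta_v[K]\le2n$. So the virus is extinct and $\beta(\infty)=\beta[K]$. Lemma \ref{lem:compare}(a) gives the bounds.
\end{proof}

\noindent{\bf Discussion}.
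In this strategy a node knows neither its degree nor any infection rate, sends no message, and never lowers its cure rate. The polynomial has high degree, so the theorem shows what is possible in principle and is not a practical schedule.

\section{Case Study}\label{sec:case}

We illustrate the results on two networks. The numbers come from the formulas above, not from simulation.

\subsection{A large star}

Take a star with $N=10^6$ leaves and weight $\gamma$. In the limit of Theorem \ref{thm:limit}, strategy (\ref{eq:xu}) ends with rate $20{,}000\gamma$ at the center and $200\gamma$ at each leaf. The table compares this outcome with four optimal allocations, after rounding.
\begin{center}
\begin{tabular}{|c|r|r|r|}
\hline
$r$ & optimal center rate & optimal leaf rate & $\|\beta(\infty)\|_r/\OPT_r$\\
\hline
$1$ & $1{,}000{,}000\,\gamma$ & $\gamma$ & $100$\\
$2$ & $31{,}623\,\gamma$ & $31.6\,\gamma$ & $4.5$\\
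$3$ & $10{,}000\,\gamma$ & $100\,\gamma$ & $2$\\
$\infty$ & $1{,}000\,\gamma$ & $1{,}000\,\gamma$ & $20$\\
\hline
\end{tabular}
\end{center}
Judged by the total rate, the strategy invests too much in the leaves. Judged by the largest rate, it invests too much in the center.

\subsection{A directed network}

The symmetry of $\Gamma$ cannot be dropped. Let $n\ge3$. Take arcs of weight $1$ from node $1$ to every other node and from node $2$ to node $1$. Add the arcs $n\to1$, $2\to n$ and $v+1\to v$ for $2\le v<n$, all of weight $\epsilon$. The network is strongly connected, and each node has one incoming arc of each weight.

From a uniform positive initial infection, each mean-field strategy above has a solution in which all nodes behave identically. Then $di_v/dt\ge(1-i_v-\beta_v)i_v$, so the virus dies out only if the common final rate is at least $1$. On the other hand, give rate $2$ to nodes $1$ and $2$ and rate $1/n$ to the others. The linearized system is then exponentially stable for $\epsilon=0$, and hence for small $\epsilon$. This allocation kills the virus and has $\ell^r$ norm at most $5$. The ratio is thus at least $n^{1/r}/5$, which is unbounded for every finite $r$.

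\section{Conclusion}\label{sec:conclusion}

On undirected networks, the adaptive defense of \cite{Xu} approximately solves an optimization problem that was never written into it: it minimizes the $\ell^3$ norm of the cure rates within a factor of two, up to a term that vanishes with the initial infection. It has no constant guarantee in any other $\ell^r$ norm. Both facts have counterparts for the stochastic process.

Several questions remain open. What is the best constant in Theorem \ref{thm:stoch}(ii)? Does the lower bound in Theorem \ref{thm:price}(iii) hold for $q>1$? Can the time in Theorem \ref{thm:scheme} be made polynomial in $1/\epsilon$, and can $p=1$ be included?

\end{document}
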